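\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newcommand\cF{{\mathcal F}}
\newcommand\cG{{\mathcal G}}
\newcommand\cS{{\mathcal S}}
\newcommand\cT{{\mathcal T}}
\newcommand\PP{{\mathbb P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[A sharp bound on the number of minimal covers]{A sharp bound on the number of minimal covers, and monotone Boolean functions with linearly many ``reasons''}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that $m$ subsets of an $n$-element set have at most $4^{(n+m)/5}$ minimal covers, and we describe all cases of equality. The bound is attained whenever $7m/3\le n\le 4m$ and $5$ divides $n+m$. For every $n\ge 4m$ we show that the number of minimal covers is maximized exactly by the equipartitions, which was known for fixed $m$ and large $n$. As a consequence, we find the number of adaptive queries needed to identify a monotone Boolean function of $n$ variables with $k$ minimal true sets. We obtain it asymptotically for $3\le k\le n/4+1$, and for large $n$ within a factor of $1.06$ for $n/4\le k-1\le 3n/7$. It also follows that the maximum number of minimal dominating sets in a co-bipartite graph on $N$ vertices is $\Theta(4^{N/5})$, and so is that of minimal connected dominating sets in a split graph.
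\end{abstract}

\maketitle

\section{Introduction}

We regard a Boolean function of $n$ variables as a function on the subsets of $[n]=\{1,\dots,n\}$. It is \textit{monotone} if every superset of a set with value 1 also has value 1. Such a function is determined by the antichain $\cS$ of its minimal sets with value 1, its ``reasons'' to be 1. To \textit{identify} the function, one asks sets $Q\subseteq[n]$ and is told each time whether $Q$ contains a member of $\cS$. In an \textit{adaptive} algorithm, earlier answers may be used to select later queries.

By results of Korobkov \cite{Kor} and Hansel \cite{Han}, the best adaptive algorithm uses $\binom{n}{\lfloor n/2\rfloor}+\binom{n}{\lfloor n/2\rfloor+1}$ queries in the worst case. Gerbner, Imolay, Katona, D.~T.~Nagy, K.~Nagy, Patk\'os, Stadler and Z\'olomy \cite{Ger} studied the corresponding number $f(n,k)$ when it is known that $|\cS|=k$. They proved that $f(n,k)=(1+o(1))(n/(k-1))^{k-1}$ for each fixed $k\ge3$. For related bounds when the members of $\cS$ have limited size, see \cite{ABM}.

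Behind their result lies an extremal problem. A \textit{cover} (or \textit{transversal}) of a family $\cF$ is a set that meets all members of $\cF$. Write $MC(\cF)$ for the family of inclusion-minimal covers and, following \cite{Ger}, put
\[g(n,m)=\max\{|MC(\cF)|:\ \cF\subseteq 2^{[n]},\ |\cF|=m\}.\]
An \textit{equipartition} is a partition of $[n]$ whose part sizes differ by at most one. It is shown in \cite{Ger} that equipartitions are the only extremal families when $n$ is large enough in terms of $m$.

The same quantity appears in the study of exponential algorithms, in analogy with the theorem of Moon and Moser \cite{MM} that a graph on $n$ vertices has at most $3^{n/3}$ minimal vertex covers. Fomin, Grandoni, Pyatkin and Stepanov \cite{FGPS} gave a bound that is exponential in a weighted sum of $n$ and $m$. For $m$ much larger than $n$, upper bounds follow from the work of Miltersen, Radhakrishnan and Wegener \cite{MRW}.

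Bounding $g(n,m)$ in terms of $N=n+m$ is essentially the same as bounding the number of minimal dominating sets in co-bipartite graphs on $N$ vertices, or of minimal connected dominating sets in split graphs (see \cite{KLMN} for such correspondences). For these problems, examples with about $4^{N/5}\approx1.3195^N$ sets are known \cite{CHHK,GHK}. The base of the upper bound was lowered to $1.4511$ by Couturier, Letourneur and Liedloff \cite{CLL}, to $1.3803$ by Golovach, Heggernes and Kratsch \cite{GHK}, and to $1.3674$ by Skj{\o}rten \cite{Skj}. The last of these is the best earlier bound that we know of.

\subsection{Results}

For pairwise disjoint sets $A,B,C$ of sizes $a,b,c\ge1$, let $\cT(a,b,c)$ be the family $\{A\cup B,B\cup C,C\cup A\}$. It has $ab+bc+ca$ minimal covers. Our main result is the following.

\begin{theorem}\label{main}
Every family $\cF$ of $m$ subsets of $[n]$ satisfies
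\[|MC(\cF)|\le 4^{(n+m)/5}.\]
Equality holds if and only if $[n]$ can be partitioned into $4$-sets and $7$-sets so that $\cF$ consists of the $4$-sets and of a copy of $\cT(2,2,3)$ on each $7$-set.
\end{theorem}

Since two different components give equality, the theorem is sharp on a whole interval of ratios $n/m$.

\begin{corollary}\label{middle}
If $m\ge4$ and $7m/3\le n\le 4m$, then
\[0.95\cdot 4^{(n+m)/5}\le g(n,m)\le 4^{(n+m)/5},\]
with equality on the right if and only if $5$ divides $n+m$.
\end{corollary}

For all larger $n$ we find the exact value.

\begin{theorem}\label{equi}
If $n\ge4m\ge4$, then $g(n,m)=\prod_{i=0}^{m-1}\lfloor\frac{n+i}{m}\rfloor$, and the equipartitions are the only extremal families.
\end{theorem}

This fails for $n=4m-4$ whenever $m\ge4$. There an equipartition has $81\cdot4^{m-4}$ minimal covers, while $\cT(2,3,3)$ together with $m-3$ disjoint 4-sets has $84\cdot4^{m-4}$. We do not determine $g(n,m)$ for $n<7m/3$, where the bound of Theorem \ref{main} holds but is not attained.

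Let us return to the search problem.

\begin{theorem}\label{search}
\begin{enumerate}[(i)]
\item Let $k\ge3$, $n\ge4(k-1)$ and $P=\prod_{i=0}^{k-2}\lfloor\frac{n+i}{k-1}\rfloor$. Then
\[P-1\le f(n,k)\le P+kn.\]
\item Let $k\ge5$, $7(k-1)/3\le n\le4(k-1)$ and $R=4^{(n+k-1)/5}$. Then
\[0.95R-1\le f(n,k)\le R+kn,\]
and the factor $0.95$ can be omitted if $5$ divides $n+k-1$.
\end{enumerate}
\end{theorem}

In both parts $kn$ is negligible as $n\to\infty$, uniformly in $k$. In (i) this follows from $P\ge\max\{4^{k-1},\lfloor n/(k-1)\rfloor^2\}$.

Finally, Theorem \ref{main} closes the gap in the graph problems mentioned above. A graph is \textit{split} if its vertex set is the union of a clique and an independent set, and \textit{co-bipartite} if it is the union of two cliques.

\begin{corollary}\label{graphs}
The maximum number of minimal connected dominating sets in a split graph on $N$ vertices is $\Theta(4^{N/5})$. The same holds in co-bipartite graphs, both for minimal dominating sets and for minimal connected dominating sets.
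\end{corollary}

The proofs use branching, as in \cite{FGPS,GHK}, and symmetrization, as in \cite{MM,Zyk}. Branching compares a family only with smaller families. We use induction on the number of sets alone, so an extremal family can also be compared with families on \textit{more} elements. In the setting of Theorem \ref{main}, this forces every element to lie in between $24\%$ and $32\%$ of the minimal covers, which leaves few enough cases to check by hand.

\medskip

\textbf{Organization and terminology.} Section 2 sets up the method and proves Theorem \ref{equi}. Theorem \ref{main} is proved in Section 3, and the remaining statements in Section 4.

We call the elements \textit{vertices} and the members of a family \textit{edges}. In Sections 2 and 3, edges may be repeated or empty. A family without edges has one minimal cover, the empty set. The \textit{degree} $\deg v$ is the number of edges through $v$. Vertices lying in exactly the same edges are \textit{twins}, and a \textit{class} is a maximal set of twins. An edge $E$ is \textit{private} for a vertex $v$ of a cover $T$ if $T\cap E=\{v\}$. A cover is minimal exactly when each of its vertices has a private edge. In particular, if $u\ne v$ and every edge through $u$ contains $v$, then no minimal cover contains both $u$ and $v$.

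\section{Optimal families and the case $n\ge4m$}

Given $0<x,y<1$, define the \textit{weight} of a family $\cG$ with $n'$ vertices and $m'$ edges by
\[\rho(\cG)=|MC(\cG)|\,x^{n'}y^{m'}.\]
It is multiplicative over vertex-disjoint unions. We use two settings.
\begin{enumerate}[(A)]
\item $x=y=4^{-1/5}$. A family is \textit{basic} if it is a vertex-disjoint union of edges of size 4 and copies of $\cT(2,2,3)$, with no further vertices.
\item $x=d/(d+1)$ and $y=1/(dx^d)$ for an integer $d\ge4$. A family is \textit{basic} if its edges partition the vertex set and all have size $d$ or $d+1$.
\end{enumerate}
In both settings, basic families have weight 1. This includes the family with no vertices and no edges. A single edge on $s$ vertices has weight $sx^sy\le1$, with equality only if it is basic.

Call a family \textit{optimal} if no family with at most as many edges, on any number of vertices, has larger weight.

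\begin{proposition}\label{opt}
In both settings, every optimal family is basic.
\end{proposition}

This implies Theorems \ref{main} and \ref{equi}. Indeed, a family with $n'$ vertices and at most $m$ edges has at most $(n'+1)^m$ minimal covers, so among the families with at most $m$ edges there is one of largest weight. It is optimal, hence has weight 1. Thus $\rho\le1$ always, and every family of weight 1 is optimal, hence basic. In setting (A) this is Theorem \ref{main}. In setting (B) with $d=\lfloor n/m\rfloor$ it is Theorem \ref{equi}, since the basic families with $n$ vertices and $m$ edges are then the equipartitions.

Suppose that Proposition \ref{opt} is false in one of the settings. Until the end of Section 3, \textit{$\cF$ is an optimal family that is not basic, with the fewest edges, and subject to this with the fewest classes}. All other families considered have at most as many edges as $\cF$.

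To each minimal cover of a family $\cG$ with $n'$ vertices and $m'$ edges we assign the \textit{mass} $x^{n'}y^{m'}/\rho(\cF)$. Their total mass is
\[r(\cG):=\rho(\cG)/\rho(\cF)\le1.\]
On $MC(\cF)$ itself, mass is the uniform probability $\PP$. We write $T$ for a random member of $MC(\cF)$ and put $p_v=\PP(v\in T)$.

For disjoint vertex sets $U$ and $Z$, the \textit{reduced family} $\cG[U;Z]$ is obtained by discarding the edges that meet $U$, and then deleting $U\cup Z$ from the vertex set and from the remaining edges.

\begin{lemma}\label{reduce}
Suppose that $j$ edges of $\cG$ meet $U$. Removing $U$ maps the minimal covers of $\cG$ that contain $U$ and avoid $Z$ injectively into $MC(\cG[U;Z])$. The mass of such a cover is $x^{|U|+|Z|}y^j$ times the mass of its image. In particular, their total mass is at most $x^{|U|+|Z|}y^j\,r(\cG[U;Z])$.
\end{lemma}

\begin{proof}
The image covers the edges that miss $U$. Each of its vertices had a private edge, and that edge misses $U$, so it is still present and private. The rest follows from the definition of mass.
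\end{proof}

We will apply this lemma many times without mention. The next one collects the first properties of $\cF$.

\begin{lemma}\label{structure}
The family $\cF$ is connected and all its degrees are at least $2$. If every edge through $u$ contains $v$, then $u$ and $v$ are twins. For every vertex $v$ and every edge $E$,
\begin{gather}
1-x\le p_v\le \frac1x-1,\label{range}\\
p_v\le y^{\deg v}\sum_{F\ni v}x^{|F|},\label{private}\\
\PP(|T\cap E|=1)\ge 2-|E|\Big(\frac1x-1\Big).\label{average}
\end{gather}
\end{lemma}

\begin{proof}
Deleting $v$ multiplies the weight by $(1-p_v)/x$, and adding a twin of $v$ multiplies it by $(1+p_v)x$. This gives (\ref{range}). In particular no vertex has degree 0. Summing over the possible private edges of $v$ gives (\ref{private}). The expectation of $|T\cap E|$ equals $\sum_{v\in E}p_v$ and is at least $2-\PP(|T\cap E|=1)$, so (\ref{range}) gives (\ref{average}).

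If $\cF$ were a vertex-disjoint union of two families with fewer edges, both would be optimal, hence basic, and then $\cF$ would be basic. So $\cF$ is connected.

Suppose that every edge through $u$ contains $v$, and that their classes $U$ and $W$ differ. A minimal cover contains at most one vertex of $U\cup W$. Let $\cF_u$ be obtained by turning all vertices of $U\cup W$ into twins of $u$, and define $\cF_v$ likewise. Then
\[(|U|+|W|)\rho(\cF)=|U|\rho(\cF_u)+|W|\rho(\cF_v).\]
So $\cF_u$ and $\cF_v$ are optimal. They have fewer classes than $\cF$, hence they are basic. As $1\le\deg u<\deg v$, we must be in setting (A) with $\deg u=1$ and $\deg v=2$. Let $E$ be the edge through $u$. In $\cF_v$ it belongs to a copy of $\cT(2,2,3)$, so it has a vertex of degree 2 outside $U\cup W$. Then in $\cF_u$ it has vertices of both degrees 1 and 2, which is impossible in a basic family.

Finally, if some vertex had degree 1, then its edge would consist of its twins. So $\cF$ would be a single edge of weight at least 1, hence basic.
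\end{proof}

\begin{proof}[Proof of Theorem \ref{equi}]
We derive a contradiction in setting (B). Here $y=(1+1/d)^d/d$, so $y<2/3$ and $xy<1/2$: check $d=4$ directly, and use $(1+1/d)^d<e$ for $d\ge5$.

For an edge $E$ of size $s$, inequality (\ref{average}) gives
\[2-s/d\le\PP(|T\cap E|=1)\le sx^sy^2\le y<2/3.\]
Hence $s>4d/3$, so every edge has size at least $d+2$. For a vertex of degree $D\ge2$, (\ref{range}) and (\ref{private}) now give
\[\frac1{d+1}\le Dx^{d+2}y^D=\frac{Dxy^{D-1}}{d+1}\le\frac{2xy}{d+1}<\frac1{d+1}.\]
Here we used that $Dy^{D-1}$ decreases for $D\ge2$, as $y<2/3$.
\end{proof}

\section{The general case}

We now work in setting (A), so $y=x$ and $x^{j+5}=x^j/4$. All numerical estimates below can be checked from these rounded values:
\[
\begin{array}{llll}
x=0.757858, & x^2=0.574349, & x^3=0.435275, & x^4=0.329877,\\
x^6=0.189465, & x^7=0.143587, & x^8=0.108819, & x^9=0.082469,\\
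x^{11}=0.047366, & x^{12}=0.035897, & x^{13}=0.027205, & x^{14}=0.020617.
\end{array}
\]
By (\ref{range}), we have $0.242<p_v<0.31951$ for every $v$. If $v$ lies in a class of size $w$, then $p_v\le x^{w+\deg v}$, so
\begin{equation}\label{class}
w+\deg v\le5.
\end{equation}
We often sort covers by their first vertex in a list $v_1,v_2,\dots$. In any family $\cG$, the minimal covers whose first vertex is $v_i$ have mass at most
\begin{equation}\label{first}
x^{i+\deg v_i}\,r\big(\cG[\{v_i\};\{v_1,\dots,v_{i-1}\}]\big)\le x^{i+\deg v_i}.
\end{equation}

The following lemma will be applied mostly to reduced families.

\begin{lemma}\label{small}
Let $\cG$ have at most as many edges as $\cF$.
\begin{enumerate}[(a)]
\item If one edge is contained in, or is a repetition of, another, then $r(\cG)\le x$.
\item If some edge has size $s\le3$, then $r(\cG)\le sx^{s+1}<0.99$. For $s\le2$ this gives $r(\cG)\le2x^3<0.871$.
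\item The minimal covers that meet a given set of three vertices of degree at least $2$ have mass less than $0.935$.
\item If an edge of size $3$ meets another edge, then $r(\cG)<0.935$.
\item Let $A,A'$ be two edges of size at least $3$. If $|A\cup A'|\le5$, then $r(\cG)<0.935$. If $|A\cup A'|\le4$, then $r(\cG)<0.85$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Discarding the larger edge does not change the minimal covers.

(b) The case $s=0$ is trivial. Otherwise some vertex of the edge lies in at least a $1/s$ fraction of the minimal covers. Adding $4-s$ twins of it multiplies their number by at least $4/s$. So $r(\cG)\cdot(4/s)x^{4-s}\le1$.

(c) Let $Q_j$ be the mass of the minimal covers containing exactly $j$ of the three vertices. Then $Q_1\le3x^5=3/4$. Add a twin to each of two of the three vertices, and average over the three choices. This gives $x^2(\frac53Q_1+\frac83Q_2+4Q_3)\le1$. Hence
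\[Q_1+Q_2+Q_3\le\tfrac38\big(x^{-2}+\tfrac34\big)<0.935.\]

For the last two parts, let $C$ be a set of $c$ vertices contained in each of $j$ given edges, and suppose that exactly $t$ of these vertices lie in no further edge. A minimal cover containing one of these $t$ vertices contains no other vertex of $C$. Listing them first, we see that the minimal covers meeting $C$ have mass at most
\begin{equation}\label{common}
tx^{c+j}+\sum_{i=t+1}^{c}x^{i+j+1}.
\end{equation}

(d) Let $C$ be the edge and $j=1$, so that $t\le2$. If $t=0$, use (c). Otherwise (\ref{common}) equals $2x^4+x^5<0.91$.

(e) By (a), we may assume that neither edge contains the other. Put $C=A\cap A'$ and $j=2$. If $|A\cup A'|=4$, then $c=2$ and (\ref{common}) is at most $2x^4$. A cover avoiding $C$ contains the other two vertices of $A\cup A'$. So $r(\cG)\le2x^4+x^6<0.85$. Now let $|A\cup A'|=5$. If one of the edges has size 3, use (d). Otherwise $c=3$, and in the same way $r(\cG)\le(x^4+x^5+x^6)+x^7<0.913$.
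\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We derive a contradiction in setting (A). By Lemma \ref{small}(a) and (b), no edge of $\cF$ contains another, and all edges have size at least 4.

We first fix notation for an edge $E$. Let $W_1,\dots,W_t$ be the classes of vertices of degree 2 in $E$, in an order to be chosen. Put $w_i=|W_i|$ and $s_i=w_1+\dots+w_i$, with $s_0=0$, and call $(w_1,\dots,w_t)$ the \textit{type} of $E$. Let $F_i$ be the other edge containing $W_i$. By Lemma \ref{structure} we have $F_i\cap E=W_i$. Put
\[A_i=F_i\setminus E,\qquad u_{ij}=|A_i\cup A_j|.\]
For $v\in E$ let $r_v=r(\cF[\{v\};E\setminus\{v\}])$. Then
\begin{equation}\label{single}
\PP(T\cap E=\{v\})\le x^{|E|+\deg v}\,r_v,
\end{equation}
and $A_i$ is an edge of this reduced family whenever $v\notin W_i$.

If $T$ contains a vertex of $W_i$ and another vertex of $E$, then the private edge of the former is $F_i$, so $T$ avoids $A_i$. Therefore, for $i<j$,
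\begin{equation}\label{pair}
\PP(W_i,W_j\text{ are the first two of }W_1,\dots,W_t\text{ met by }T)\le w_iw_jx^{3+s_j+u_{ij}}.
\end{equation}

\medskip
\textbf{There is no edge of size 4.}
\smallskip

Let $|E|=4$. By (\ref{average}), $\PP(|T\cap E|=1)>0.7219$. Since $3x^6+x^7<0.712$, inequality (\ref{single}) shows that all vertices of $E$ have degree 2, and then that
\begin{equation}\label{sumr}
\sum_{v\in E}r_v>0.7219/x^6>3.81.
\end{equation}
By (\ref{class}), $w_i\le3$. If $w_i=3$, then either $T$ meets $W_i$ or $T\cap E$ is the fourth vertex, so $1\le3x^5+x^6<0.94$. Hence $w_i\le2$.

Now combine (\ref{sumr}) with Lemma \ref{small}. By (b), $|A_i|\ge3$ for all $i$. By (e), if $u_{ij}\le4$, then at most one vertex of $E$ lies outside $W_i\cup W_j$. By (a), if $u_{ij}=3$, then none does. For each of the three possible types we add up (\ref{single}) and (\ref{pair}).

\textit{Type $(1,1,1,1)$.} All $u_{ij}$ are at least 5. If one of them equals 5, then two vertices have $r_v<0.935$ by (e), and
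\[1\le3.87x^6+x^{10}+2x^{11}+3x^{12}<0.999.\]
Otherwise $1\le4x^6+x^{11}+2x^{12}+3x^{13}<0.959$.

\textit{Type $(1,1,2)$.} Here $u_{12}\ge5$ and $u_{13},u_{23}\ge4$. If $u_{13}$ or $u_{23}$ equals 4, then one vertex has $r_v<0.85$, and $1\le3.85x^6+x^{10}+4x^{11}<0.982$. Otherwise $1\le4x^6+x^{10}+4x^{12}<0.964$.

\textit{Type $(2,2)$.} If $u_{12}\ge4$, then $1\le4x^6+4x^{11}<0.948$. So $A_1=A_2$ is a 3-set. If it meets an edge other than $F_1$ and $F_2$, then all $r_v$ are below $0.935$ by (d), contrary to (\ref{sumr}). If it does not, then by connectivity $\cF=\{E,F_1,F_2\}$ is a copy of $\cT(2,2,3)$, which is basic.

Thus all edges have size at least 5.

\medskip
\textbf{There is no class of three vertices of degree 2.}
\smallskip

Both $2x^8$ and $x^7+x^9$ are smaller than $0.242$. So by (\ref{private}), \textit{the two edges through a vertex of degree $2$ have sizes $5,5$ or $5,6$}.

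In this step and the next two, $E$ is an edge of size 5 containing a vertex of degree 2, and $h=5-s_t$ is the number of its vertices of degree at least 3. For $v\in W_i$ consider the reduced family
\[\cF\big[\{v\};\,(W_1\cup\dots\cup W_{i-1}\cup F_i)\setminus\{v\}\big].\]
Let $\psi_i\le1$ be the mass of its minimal covers that meet $L_i=E\setminus(W_1\cup\dots\cup W_i)$. List $E$ as $W_1,\dots,W_t$, followed by the other $h$ vertices. Then
\begin{equation}\label{psi}
\PP(v\text{ is the first vertex of }T\cap E)\le x^7+x^{s_{i-1}+|F_i|+2}\,\psi_i.
\end{equation}
Each vertex of $L_i$ has lost exactly one edge, namely $E$. Sort the covers counted by $\psi_i$ by their first vertex in $L_i$. A class $W_j$ contributes at most $w_jx^{s_j-s_i+1+|A_j\setminus A_i|}$, since its only remaining edge must be private. A vertex of original degree at least 3 in position $l$ of $L_i$ contributes at most $x^{l+2}$.

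Suppose that $w_1=3$. Write $|F_1|=6-\delta$ with $\delta\in\{0,1\}$, so $|A_1|=3-\delta$. Recall that $|A_j|\ge5-w_j$. If $L_1$ is a single class of degree 2, then $\psi_1\le2x^{3+\delta}$. If $L_1$ starts with a one-vertex class of degree 2, then $\psi_1\le x^{3+\delta}+x^4$. If $h=2$, then $\psi_1\le x^3+x^4$. So $\psi_1\le2x^{3+\delta}$ unless $h=2$ and $\delta=1$. Apart from that case, (\ref{psi}) gives the contradiction
\[p_v\le x^7+2x^{11}<0.239\qquad(v\in W_1).\]
If $h=2$ and $\delta=1$, apply (\ref{first}) to the last two vertices of $E$. The 2-set $A_1$ is an edge of both reduced families, so $1\le3x^5+0.871(x^7+x^8)<0.97$.

Every class of degree 2 lies in an edge of size 5, so all these classes have at most two vertices.

\medskip
\textbf{The case $h\ge2$ is impossible.}
\smallskip

By (\ref{psi}) and (\ref{first}),
\[1\le s_tx^7+\sum_{i=1}^t w_ix^{s_{i-1}+7}\psi_i+\sum_{l=s_t+1}^5x^{l+3}.\]
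If $h=3$, then $\psi_t<0.935$ by Lemma \ref{small}(c). If $h=2$, then $\psi_t\le x^3+x^4$. Using these two bounds in the last three rows below, and $\psi_i\le1$ everywhere else, we bound the right-hand side as follows.
\[
\begin{array}{l|l|l}
\text{type}&\text{bound}&\text{less than}\\ \hline
(1)&x^5+x^6+3x^7+x^8&0.980\\
(1,1)&x^6+4x^7+2x^8&0.982\\
(2)&x^6+4.87x^7+x^8&0.998\\
(1,1,1)&5x^7+2x^8+x^{12}+x^{13}&0.999\\
(1,2)&5x^7+x^8+2x^{11}+2x^{12}&0.994
\end{array}
\]
So every edge of size 5 that has a vertex of degree 2 has at most one vertex of larger degree.

\medskip
\textbf{There is no vertex of degree 2.}
\smallskip

It remains to consider $h\le1$. Call a pair $\{i,j\}$ \textit{tight} if $|F_i|=|F_j|=5$ and $F_i\cap F_j$ is a class of two vertices of degree 2. Then $|F_i\cup F_j|=8$.

We claim that $|F_i\cup F_j|\ge9$ for all other pairs. If both edges have size 5, then by the last two steps $F_i\cap F_j$ either is a class of at most two vertices of degree 2, or has at most one vertex. The claim follows in this case. If $|F_i|=6$ and the claim fails, then $|F_j\setminus F_i|\le2$. For $v\in W_i$, Lemma \ref{small}(b) then gives $\PP(T\cap F_i=\{v\})\le x^8\cdot2x^3$. Hence $p_v\le x^7+2x^{11}<0.239$, a contradiction.

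Thus $u_{ij}\ge8-w_i-w_j$, with equality only for tight pairs. For a fixed $i$, the classes $F_i\cap F_j$ of the tight pairs are disjoint 2-subsets of $A_i$. So $i$ is in at most two tight pairs, and in at most one if $w_i=2$.

If $h=1$, let $z$ be the vertex of $E$ of degree at least 3. For $v\in W_i$, the event $T\cap E=\{v,z\}$ forces $T$ to avoid $A_i$, and at least four edges meet $\{v,z\}$. Its probability is therefore at most $x^{5+|A_i|+4}\le x^{14-w_i}$. With (\ref{single}) and (\ref{pair}) we get
\[1\le s_tx^7+\sum_{i<j}w_iw_jx^{3+s_j+u_{ij}}+h\Big(x^8+\sum_iw_ix^{14-w_i}\Big).\]
Substituting $u_{ij}=8-w_i-w_j$ gives the following bounds.
\[
\begin{array}{l|l|l}
\text{type}&\text{bound}&\text{less than}\\ \hline
(1,1,1,1)&4x^7+x^8+x^{11}+2x^{12}+7x^{13}&0.993\\
(1,1,1,1,1)&5x^7+x^{11}+2x^{12}+3x^{13}+4x^{14}&1.002\\
(2,1,1)&4x^7+x^8+2x^{11}+4x^{12}+3x^{13}&1.004\\
(2,1,1,1)&5x^7+2x^{11}+2x^{12}+3x^{13}+2x^{14}&1.008\\
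(2,2)&4x^7+x^8+4x^{11}+4x^{12}&1.017\\
(2,2,1)&5x^7+4x^{11}+4x^{13}&1.017
\end{array}
\]
The first row is already a contradiction. In every row the pair $\{1,2\}$ contributes $w_1w_2x^{11}$. If this pair is not tight, we may subtract $w_1w_2(1-x)x^{11}>0.011w_1w_2$, which brings each row below 1. In rows two to four, the one-vertex classes can be ordered so that $\{1,2\}$ is not tight.

In the last two rows, suppose that $\{1,2\}$ is tight. Then $|A_1|=|A_2|=3$ and $u_{12}=4$. By Lemma \ref{small}(b) and (e), the four vertices of $W_1\cup W_2$ have $r_v<0.99$, and the fifth vertex has $r_v<0.85$. By (\ref{single}) we may subtract $0.04x^7+0.15x^8>0.022$, again a contradiction.

Hence, by (\ref{class}), all degrees are 3 or 4.

\medskip
\textbf{There is no edge of size 5.}
\smallskip

Let $E=\{v_1,\dots,v_5\}$, in any order, and put $\cG_i=\cF[\{v_i\};\{v_1,\dots,v_{i-1}\}]$. By (\ref{first}),
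\begin{equation}\label{five}
1\le p_{v_1}+\sum_{i=2}^5x^{i+3}\,r(\cG_i).
\end{equation}
So $p_v>0.308$ for every $v\in E$. A vertex of degree 4 has $p_v\le x^5=0.25$. By (\ref{private}), a vertex of degree 3 in an edge of size at least 6 has $p_v\le2x^8+x^9<0.301$. Thus each vertex of $E$ has degree 3 and lies only in edges of size 5. By connectivity, all degrees are 3 and all edges have size 5.

With $p_{v_1}<0.31951$ and $r(\cG_i)\le1$, the right-hand side of (\ref{five}) is below $1.012$. We will lower this estimate by more than $0.012$.

Suppose first that two edges share at least two vertices. Take one of them as $E$, call the other $G$, and list $E\cap G$ first. If $|E\cap G|\in\{3,4\}$, then $G\setminus E$ is an edge of $\cG_5$ of size at most 2, which saves $0.129x^8>0.014$. If $|E\cap G|=2$, then $G\setminus E$ is an edge of size 3 in $\cG_i$ for $i=3,4,5$. It meets another edge of $\cG_i$. Otherwise its three vertices would all lie in $G$ and in the two edges through $v_i$ other than $E$, so they would be twins, contrary to (\ref{class}). Lemma \ref{small}(d) saves $0.065(x^6+x^7+x^8)>0.028$.

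So any two edges share at most one vertex. Let $G\ne E$ be an edge through $v_1$. Then $G'=G\setminus\{v_1\}$ is an edge of size 4 in $\cG_2$, and it is disjoint from $E$. The two other edges through $v_2$ each contain at most one vertex of $G'$, and not the same one. So in $\cG_2$ some number $q\le2$ of the vertices of $G'$ have degree 2, and the rest have degree 3. If $a\in G'$ has degree 2 in $\cG_2$, then its other edge contained neither $v_1$ nor $v_2$. That edge therefore still has five vertices, and it meets $G'$ only in $a$.

Sort the minimal covers of $\cG_2$ by their first vertex in $G'$, listing the vertices of degree 2 first. For these vertices, distinguish whether or not $G'$ is their private edge, as in (\ref{psi}). A vertex of degree 2 contributes at most $x^6+x^7$ in the first position, and at most $x^6+x^8(x^3+x^4)$ in the second. A vertex of degree 3 in position $l$ contributes at most $x^{l+3}$. For $q=0,1,2$ the totals are
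\[x^4+x^5+x^6+x^7,\qquad x^5+2x^6+2x^7,\qquad 3x^6+2x^7+x^{11}+x^{12}.\]
All three are below $0.94$. So $r(\cG_2)<0.94$, which saves $0.06x^5=0.015$ in (\ref{five}).

\medskip
\textbf{The remaining case: all edges have size at least 6.}
\smallskip

By (\ref{private}), a vertex in an edge of size at least 7 would satisfy
\[p_v\le\max\{2x^9+x^{10},\,3x^{10}+x^{11}\}<0.235.\]
So all edges have size 6. A vertex of degree 3 then has $p_v\le3x^9<x^5$, and one of degree 4 has $p_v\le x^5$.

Let $E=\{v_1,\dots,v_6\}$. By (\ref{first}), the probability that $T$ avoids $v_1$ and $v_2$ is at most $\sigma=x^6+x^7+x^8+x^9$. If $E$ has a vertex of degree 4, take it as $v_2$. Then $1\le x^5+x^6+\sigma<0.964$.

Otherwise, by (\ref{class}) we can choose $v_1$ and $v_2$ that are not twins. Then some edge through $v_2$ misses $v_1$. Summing over the possible private edges of $v_2$ gives $\PP(v_2\in T,\ v_1\notin T)\le2x^9+x^{10}$. Hence
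\[1\le3x^9+(2x^9+x^{10})+\sigma<0.9992.\]
This last contradiction proves Proposition \ref{opt} in setting (A), and with it Theorem \ref{main}.
\end{proof}

\section{Adaptive search and other consequences}

\begin{proof}[Proof of Corollary \ref{middle}]
The upper bound is Theorem \ref{main}, and it is an integer only if $5$ divides $n+m$. Write $4m-n=5a+j$ with $0\le j\le4$, and put $b=m-3a$. Then $n=7a+4b-j$ and $5b-3j=3n-7m\ge0$. Take $a$ copies of $\cT(2,2,3)$ and $b$ edges of size 4, all vertex-disjoint. This family has $m$ edges, $n+j$ vertices and $4^{(n+j+m)/5}$ minimal covers. If $5$ divides $n+m$, then $j=0$ and we are done.

In general the family has at least $j$ components: if $a=0$, then $b=m\ge4$, and otherwise $a+b\ge1+\lceil3j/5\rceil\ge j$. Delete one vertex from each of $j$ components, turning a 4-set into a 3-set or $\cT(2,2,3)$ into $\cT(2,2,2)$. Each deletion multiplies the number of minimal covers by $3/4$. So $g(n,m)\ge(3\cdot4^{-4/5})^j\,4^{(n+m)/5}$, and $(3\cdot4^{-4/5})^4>0.95$.
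\end{proof}

\begin{proof}[Proof of Theorem \ref{search}]
For the upper bounds it suffices to show that $f(n,k)\le g(n,k-1)+kn$. We use Gainanov's algorithm \cite{Gai}, as is done in \cite{Ger}, but we count a repeated query only once.

Suppose that $Q$ is known to contain a member of $\cS$. Try to remove the elements of $Q$ one at a time, and keep each removal that is answered YES. After $|Q|$ queries, what remains is a member of $\cS$. Starting from $Q=[n]$, this \textit{descent} finds the first member.

Let $\cS'$ be the family of members found so far, with $1\le|\cS'|<k$. The complement of any other member is a cover of $\cS'$, so it contains a minimal cover. We ask the complements of the minimal covers of $\cS'$, skipping those already answered NO, until one is answered YES. A descent from that set finds a new member. The YES query and the descent take at most $n$ queries together.

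Now consider a query answered NO outside the descents. Its complement is a cover of $\cS$ and a minimal cover of the current $\cS'$. It is therefore a minimal cover of the family of the first $k-1$ members found. So there are at most $g(n,k-1)$ such queries in total.

For the lower bounds we use the adversary argument of \cite{Ger}. Let $\cS'$ be an equipartition into $k-1$ parts in case (i), and the family built in the proof of Corollary \ref{middle} with $m=k-1$ in case (ii). This is an antichain, and each of its classes has at least two vertices. Let $H$ be the complement of a minimal cover of $\cS'$. It contains no member of $\cS'$. It meets every class, so it is not contained in a member either. Hence $\cS'\cup\{H\}$ is an antichain of size $k$.

Every proper superset of $H$ contains a member of $\cS'$. So $\cS'\cup\{H\}$ and $\cS'$ give the same answer to every query except $H$ itself. If the answers are given according to $\cS'$, then the search cannot end before all but one of the sets $H$ have been asked. Thus $f(n,k)\ge|MC(\cS')|-1$.
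\end{proof}

\begin{proof}[Proof of Corollary \ref{graphs}]
Partition the vertex set into $X$ and $Y$, where $X$ is a clique and $Y$ is an independent set or a clique. A non-empty subset of $X$ is connected, and it is dominating exactly when it covers the family of neighbourhoods in $X$ of the vertices of $Y$. By Theorem \ref{main}, $X$ contains at most $4^{N/5}$ minimal (connected) dominating sets of size at least 2.

If $Y$ is independent, then a vertex of $Y$ can be dropped from any connected dominating set of size at least 2. So a split graph has at most $4^{N/5}+N$ minimal connected dominating sets. If $Y$ is a clique, then the bound for $X$ also applies to $Y$, and a minimal (connected) dominating set that meets both $X$ and $Y$ has two vertices. So there are at most $2\cdot4^{N/5}+N^2$ sets of either kind.

The lower bounds come from the known examples \cite{CHHK,GHK}. Let $|Y|=\lfloor N/5\rfloor$, split $X$ into $|Y|$ parts of size at least 4, and join each vertex of $Y$ to its own part. Choosing one vertex from each part gives at least $4^{\lfloor N/5\rfloor}$ sets of the required kinds.
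\end{proof}

\end{document}
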